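# A reverse entropy bound and the limits of Kullback–Leibler estimation for Gaussian Markov random fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how well an inverse covariance matrix can be estimated in Kullback–Leibler (KL) divergence from $n$ samples of a zero-mean Gaussian vector in $\mathbb R^p$, with no limit on computation. Our first result reverses the maximum-entropy bound on mutual information for every finite Gaussian ensemble. It implies that any family of $M$ Gaussian models, however ill-conditioned, can be estimated by a single Gaussian with risk at most $2\log M/n$ once $n\ge 2\log_2p+10$. Our second result treats Markov random fields with an unknown graph of degree at most $d$, condition number at most $\kappa\in[3,\infty]$, and no minimum edge strength. For large $p$, $4\le d\le p^{0.9}$, and $\epsilon$ between $1/p$ and a small constant, the sample size needed for divergence $\epsilon$ per vertex is of order $d\log p/\epsilon+\min\{d\log\kappa/\epsilon,\sqrt{pd}\}$. Our third result gives degree-four models with strong edges and polynomial condition number for which $O(\log p)$ samples suffice to select the graph, and also to reach any fixed accuracy per vertex. For the same models, an accurate estimate supported on the true graph requires $\Omega(\sqrt p)$ samples.**

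## I. Introduction

A Gaussian Markov random field is described by a graph and by an inverse covariance matrix supported on that graph. Wang, Wainwright and Ramchandran [1] gave necessary conditions for recovering each of these objects. They treated sampling as a communication channel, and bounded its mutual information by replacing a Gaussian mixture with the Gaussian of the same covariance. They measured estimation error in the elementwise and Frobenius norms, and asked about other norms. They also observed that accurate selection and accurate estimation do not imply one another.

Their model class has no bound on the condition number. For selection, none is needed: Misra, Vuffray and Lokhov [2] recover a graph of degree $d$ and edge strength $\lambda$ from $O(d\lambda^{-2}\log p)$ samples (see also [3]). Less is known about fitting the distribution. In an ill-conditioned model, a matrix with accurate entries can predict new data very poorly. The quantity that measures prediction is the KL divergence, which is the expected loss in log-likelihood on a new sample.

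Analyses of sparse inverse covariance estimators [4]–[6] assume bounds on eigenvalues or on related matrix norms, and converting them to KL divergence costs powers of the condition number. Devroye, Mehrabian and Reddad [7] need no such assumption, but their total variation bounds are informative only when $n>p$. Soloff, Guntuboyina and Jordan [8] reach $n\ll p$ for models with nonnegative partial correlations. The general method of Yang and Barron [9] has KL risk at most $\log M/n$ over any $M$ distributions. However, it returns a mixture, and so does not estimate an inverse covariance matrix.

The cost of replacing that mixture by one Gaussian is exactly the slack in the entropy-based bound of [1]. Our first result shows that this slack is at most twice the reduction in risk brought by the next sample. Consequently, information bounds for Gaussian families can be attained by matrix estimates after logarithmically many extra samples. Our second result uses this to determine the sample complexity of KL estimation for sparse models with no minimum edge strength. The condition number enters through its logarithm, and ceases to matter at $n\asymp\sqrt{pd}$. Our third result shows that an optimal estimate must sometimes contain edges that are known to be absent.

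Section II formulates the problem. Section III states the results, including their parameter ranges, and discusses their consequences. Section IV contains the proofs, and Section V lists open questions.

## II. Background and problem formulation

Logarithms are natural unless a base is shown. The symbols $c,C$ denote positive universal constants whose values may change.

### A. Gaussian Markov random fields

For a positive definite $p\times p$ matrix $\Theta$, let $\phi_\Theta$ be the zero-mean Gaussian density with covariance $\Sigma=\Theta^{-1}$. The graph of $\Theta$ joins distinct vertices $i,j$ when $\Theta_{ij}\ne0$. For a graph $G$, let $L_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. We identify symmetric matrices with their quadratic forms.

### B. Classes of graphical models

Following [1], the edge strength $\lambda^*(\Theta)$ is the minimum of $|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$ over edges. Let $\kappa(\Theta)$ be the infimum of the condition number of $\Theta$ over rescalings of the coordinates. The class $\mathcal G_{p,d}(\lambda,\kappa)$ consists of all models with maximum degree at most $d$, $\lambda^*(\Theta)\ge\lambda$ and $\kappa(\Theta)\le\kappa$. The class of [1] is the case $\kappa=\infty$.

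### C. Decoders and error metrics

A decoder maps i.i.d. samples $X_1^n=(X^{(1)},\dots,X^{(n)})$ to a positive definite matrix $\widehat\Theta$. It knows the class, but its output need not belong to the class. Its loss is

$$D(\Theta\|\widehat\Theta):=D(\phi_\Theta\|\phi_{\widehat\Theta})=\tfrac12\big\{\operatorname{tr}(\widehat\Theta\Sigma)-p-\log\det(\widehat\Theta\Sigma)\big\},\tag{1}$$

which is half of Stein's loss for the inverse covariance. Let $n^*(p,d,\lambda,\kappa,\epsilon)$ be the least $n$ for which some decoder satisfies

$$\mathbb P_\Theta\big[D(\Theta\|\widehat\Theta)>\epsilon p\big]\le\tfrac14\qquad\text{for all }\Theta\in\mathcal G_{p,d}(\lambda,\kappa).$$

Thus $\epsilon$ is the divergence per vertex.

## III. Main results and consequences

### A. General Gaussian ensembles

Let $\Sigma_1,\dots,\Sigma_M$ be arbitrary positive definite matrices. Draw an index $\theta$ from any prior, and then draw samples from $N(0,\Sigma_\theta)$. With $\bar\Sigma_n=\mathbb E[\Sigma_\theta\mid X_1^n]$, define

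$$R_n=\tfrac12\,\mathbb E\big[\log\det\bar\Sigma_n-\log\det\Sigma_\theta\big],\qquad I_n=I\big(\theta;X^{(n+1)}\mid X_1^n\big).$$

The posterior expectation of (1) is minimized by $\widehat\Theta=\bar\Sigma_n^{-1}$, so $R_n$ is the Bayes risk among decoders. Similarly, $I_n$ is the Bayes risk among all density estimates. The entropy-based bound of [1], applied to the posterior, gives $I_n\le R_n$. Our first theorem goes in the other direction.

**Theorem 1.** *For every finite ensemble of zero-mean Gaussian models and every $n\ge0$,*

$$R_{n+1}\le\tfrac12\,(R_n+I_n).\tag{2}$$

Summing over samples gives

$$I(\theta;X_1^n)\le\sum_{j<n}R_j\le I(\theta;X_1^n)+2(R_0-R_n).$$

So the entropy-based bound, when updated after each sample, has total slack at most $2R_0$ for all $n$.

For a family $\mathcal F$ of zero-mean Gaussian models, let $r_n(\mathcal F)$ be the minimax expected loss (1). Let $r_n^{\rm dens}(\mathcal F)\le r_n(\mathcal F)$ be the minimax KL risk when any density may be returned.

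**Corollary 1.** *(a) If $\mathcal F$ has $M\ge2$ members and $n\ge2$, then*

$$r_n(\mathcal F)\le\Big(1+\frac4n+\frac{8np}{2^n}\Big)\frac{\log M}{n}.\tag{3}$$

*In particular, for $n\ge2\log_2p+10$ some decoder has risk at most $2\log M/n$ throughout $\mathcal F$.*

*(b) If $\mathcal F$ is any family whose covariance eigenvalues lie in $[1,\kappa]$, with $\kappa<\infty$, then for all $n,\ell\ge0$,*

$$r_{n+\ell}(\mathcal F)\le r_n^{\rm dens}(\mathcal F)+2^{-\ell-1}p\log\kappa .$$

Part (a) has the same leading constant as the mixture bound of [9], and assumes nothing about the $M$ matrices. Part (b) applies to any structured covariance model with the stated eigenvalue bounds. To come within $\delta$ of the best density estimate, a matrix estimate needs at most $\log_2(p\log\kappa/\delta)$ additional samples, rounded up.

For an unknown Gaussian *mean*, estimation risk is tied to information and prediction by exact identities [10], [11]. Theorem 1 plays this role for an unknown covariance. Its proof uses the fact that $\bar\Sigma_1$ is a Stein kernel of the mixture. See [12], [13] for other relations between Stein kernels, entropy and transport. The device of pairing a positive matrix field with the Hessian of a transport potential comes from Serre's compensated integrability [14], and is related to the argument in [15].

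### B. Inverse covariance estimation

**Theorem 2.** *There are universal constants $p_0,\epsilon_0>0$ with the following property. Suppose that $p\ge p_0$, $4\le d\le p^{0.9}$, $3\le\kappa\le\infty$, $1/p\le\epsilon\le\epsilon_0$ and $0\le\lambda\le\sqrt{\epsilon/d}$. Then, up to universal constant factors,*

$$n^*(p,d,\lambda,\kappa,\epsilon)\asymp\frac{d\log p}{\epsilon}+\min\Big\{\frac{d\log\kappa}{\epsilon},\ \sqrt{pd}\Big\}.\tag{4}$$

*The upper bound holds for every $\lambda$.*

If $\kappa$ is at most a fixed power of $p$, then (4) is of order $d\log p/\epsilon$, as for well-conditioned models. Beyond that range the sample size grows linearly in $\log\kappa$ until it saturates. With no assumption on conditioning or edge strength, and with $d$ and $\epsilon$ fixed, it is of order $\sqrt p$.

### C. Estimation together with graphical model selection

A common procedure selects a graph and then fits a matrix supported on it. The next result shows that this can be exponentially wasteful, even if selection is perfect.

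**Theorem 3.** *Let $p\ge p_0$ and $4\le d\le p^{0.9}$. There is a family of models in $\mathcal G_{p,d}(1/4,p^{60})$, all with the same graph $G$, with the following property. If $n\le c\sqrt{pd}$, then for every decoder some member $\Theta$ of the family satisfies*

$$\mathbb P_\Theta\big[\widehat\Theta\in L_G\ \text{ and }\ D(\Theta\|\widehat\Theta)\le p\log p\big]\le C(pd)^{-1/4}.$$

Take $d=4$. Over the whole class $\mathcal G_{p,4}(1/4,p^{60})$, the graph can be selected from $O(\log p)$ samples [2]. By Theorem 2, divergence $\epsilon$ per vertex can be reached with $O(\log p/\epsilon)$ samples. Yet an estimate with no false edges has worst-case divergence above $\log p$ per vertex until $n$ is of order $\sqrt p$. This applies to maximum likelihood on the true graph, although that estimate exists almost surely from five samples [16].

A conflict between selection and estimation is known in regression [17], where it is caused by coefficients near the detection limit. Here every edge is strong and the graph may be given to the decoder.

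## IV. Proofs

### A. Preliminaries

If $\mu_1,\dots,\mu_p$ are the eigenvalues of $\Theta^{-1}\Theta'$, the Bhattacharyya distance is

$$\beta(\Theta,\Theta')=-\log\int\sqrt{\phi_\Theta\phi_{\Theta'}}=\frac12\sum_i\log\frac{1+\mu_i}{2\sqrt{\mu_i}}=\frac12\log\frac{\det\frac{\Theta+\Theta'}2}{\sqrt{\det\Theta\det\Theta'}}.\tag{5}$$

It is unchanged when both matrices are inverted.

**Lemma 1.** *For positive definite $\Theta,\Theta',\widehat\Theta$:*

*(a) $\operatorname{tr}(\widehat\Theta\Theta^{-1})\le4D(\Theta\|\widehat\Theta)+2p$.*

*(b) $D(\Theta\|\widehat\Theta)+D(\Theta'\|\widehat\Theta)\ge2\beta(\Theta,\Theta')$.*

*(c) Suppose $(1-\gamma)\Theta\preceq\Theta'\preceq(1+\gamma)\Theta$ with $0\le\gamma\le1/2$. Then the laws of $n$ samples are within $\gamma\sqrt{np}$ in total variation, and $D(\Theta\|\widehat\Theta)\le2D(\Theta'\|\widehat\Theta)+2\gamma p$.*

*Proof.* Part (a) follows from $\mu\le2(\mu-1-\log\mu)+2$. In (b), the left side is minimized at $\widehat\Theta^{-1}=(\Sigma+\Sigma')/2$, where it equals $2\beta$.

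The first claim in (c) follows from Pinsker's inequality and the bound $\mu-1-\log\mu\le(\mu-1)^2$ for $\mu\ge1/2$. For the second, $(1-\gamma)\Sigma'\preceq\Sigma\preceq(1+\gamma)\Sigma'$ gives

$$2D(\Theta\|\widehat\Theta)\le2D(\Theta'\|\widehat\Theta)+\gamma\operatorname{tr}(\widehat\Theta\Sigma')+2\gamma p .$$

Now apply (a). ∎

### B. Analysis of general ensembles

*1) Proof of Theorem 1:* It suffices to treat $n=0$. The general case follows by applying that case to the posterior and averaging.

Discard models of prior probability zero. All quantities in (2) are invariant under invertible linear maps of the data, so assume $\bar\Sigma_0=I$. Let $X=X^{(1)}$ have the mixture density $q$, and put $\tau(X)=\mathbb E[\Sigma_\theta\mid X]$. With $h$ denoting differential entropy, let $\Delta=h(\phi_I)-h(q)$. Then

$$I_0=R_0-\Delta,\qquad R_1=R_0+\tfrac12\mathbb E\log\det\tau(X).$$

So (2) is equivalent to

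$$\Delta+\mathbb E\log\det\tau(X)\le0.\tag{6}$$

We use the theorems of Brenier and McCann [18, Theorems 2.12 and 4.8]. For two densities with finite second moments, they provide a convex function whose gradient carries the first to the second and satisfies the change-of-variables formula almost everywhere. Since $q>0$, we obtain a finite convex function $U$ on $\mathbb R^p$ such that $\nabla U(X)\sim N(0,I)$ and

$$q(x)=\phi_I(\nabla U(x))\det H(x)\quad\text{for almost every }x.$$

Here $H$ is the Alexandrov Hessian of $U$. Both $\log q(X)$ and $\log\phi_I(\nabla U(X))$ are integrable, so

$$\mathbb E\log\det H(X)=\Delta.\tag{7}$$

The distributional Hessian of $U$ is a positive semidefinite matrix-valued measure whose absolutely continuous part is $H$. Let $f_j$ be the density of $N(0,\Sigma_j)$, so that $\Sigma_j\nabla f_j=-xf_j$. For smooth, compactly supported $\chi\ge0$,

$$\int\chi f_j\operatorname{tr}(\Sigma_jH)\le-\int\nabla U^T\Sigma_j\nabla(\chi f_j)=\int\big(\chi\,x^T\nabla U-\nabla U^T\Sigma_j\nabla\chi\big)f_j .$$

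We have $\nabla U\in L^2(f_j)$, because $\mathbb E\|\nabla U(X)\|^2=p$. Let $\chi$ increase to $1$ with $\|\nabla\chi\|_\infty\to0$, and average over $j$. By Cauchy–Schwarz,

$$\mathbb E\operatorname{tr}\big(\tau(X)H(X)\big)=\mathbb E\operatorname{tr}\big(\Sigma_\theta H(X)\big)\le\mathbb E\big[X^T\nabla U(X)\big]\le p.\tag{8}$$

Finally, $\log\det\tau+\log\det H\le\operatorname{tr}(\tau H)-p$ for positive definite matrices. Taking expectations and using (7) and (8) proves (6). ∎

*2) Proof of Corollary 1:* By exchangeability, and because conditioning reduces entropy, $I_j$ is nonincreasing in $j$. The chain rule gives $I_0+\dots+I_j\le\log M$. Hence $I_j\le\log M/(j+1)$.

Next we bound $R_2$ for an arbitrary prior $\pi$. Fix $\theta$, and let $\Lambda$ and $\Lambda_j$ be the largest eigenvalues of $\Sigma_\theta^{-1}\bar\Sigma_2$ and $\Sigma_\theta^{-1}\Sigma_j$. Let $L_j$ be the two-sample likelihood ratio of model $j$ to model $\theta$. The posterior weight of $j$ is at most $\pi_jL_j/\pi_\theta$, so

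$$\sqrt\Lambda\le\sum_j\sqrt{\pi_j\Lambda_jL_j/\pi_\theta}.$$

Every summand in (5) is nonnegative. Keeping only the one for $\Lambda_j$ gives $\mathbb E_\theta\sqrt{L_j}\le2/\sqrt{\Lambda_j}$. Averaging over $\theta$ yields $\mathbb E\sqrt\Lambda\le2(\sum_j\sqrt{\pi_j})^2\le2M$. By Jensen's inequality,

$$R_2\le p\,\mathbb E\log\sqrt\Lambda\le p\log(2M)\le2p\log M .$$

Iterating (2) now gives

$$R_n\le\Big(\frac{8p}{2^n}+\sum_{j=1}^{n-2}\frac{2^{-j}}{n-j+1}\Big)\log M .$$

Since $1/(n-j+1)\le1/n+j(j-1)/n^2$ and $\sum_j2^{-j}j(j-1)=4$, this is at most the right side of (3).

The loss is convex in $\widehat\Theta$. Hence the vectors in $\mathbb R^M$ that dominate the risk vector of some decoder form a convex set. By the separating hyperplane theorem, the minimax risk is the supremum of the Bayes risks. This proves (3). For $n\ge2\log_2p+10$, the factor in parentheses in (3) is less than $3/2$, which completes (a).

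For (b), take any prior on a finite subset of $\mathcal F$. Then $I_n\le r_n^{\rm dens}(\mathcal F)$ and $R_n\le\frac p2\log\kappa$. Also, (2) and monotonicity give $R_{n+\ell}\le I_n+2^{-\ell}R_n$.

The Bayes decoders take values in the compact convex set $\{\kappa^{-1}I\preceq\widehat\Theta\preceq I\}$, so the minimax argument may be restricted to such decoders. Their risks are uniformly equicontinuous in $\Theta$ on the same set. Taking finer and finer finite nets of $\mathcal F$ proves (b). ∎

### C. Sufficient conditions in Theorem 2

From now on, $p$ is sufficiently large. We use a first batch of samples to reduce the class to a finite list, and apply Corollary 1 to a second batch. When $\kappa$ is very large, the reduction rests on the following lemma.

**Lemma 2.** *Let $V$ be an $m$-dimensional space of symmetric $p\times p$ matrices, and let $X$ be a $p\times n$ standard Gaussian matrix. With probability at least $1-48(2m/n^2+1/n)$, every positive semidefinite $K\in V$ satisfies $\operatorname{tr}(X^TKX)\ge\frac12\operatorname{tr}K$.*

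*Proof.* Let $\alpha$ be the probability of failure. Take a $p\times(n+1)$ standard Gaussian matrix $Y$ and an independent uniform unit vector $v\in\mathbb R^{n+1}$. Complete $v$ to an orthogonal matrix $[O,v]$. Then $X=YO$ and $y=Yv$ are independent and standard Gaussian.

If $X$ fails, choose, as a function of $X$, a matrix $K\succeq0$ in $V$ with $\operatorname{tr}K=1$ and $\operatorname{tr}(X^TKX)<1/2$. Given $X$, the variable $y^TKy$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $1/12$. In that case $N=Y^TKY\succeq0$ is nonzero and satisfies

$$\|N\|_F\le\operatorname{tr}N=\operatorname{tr}(X^TKX)+y^TKy\le2v^TNv .$$

Let $P$ be the orthogonal projection onto the matrix space $Y^TVY$. We have shown that $\|P(vv^T)\|_F\ge1/2$ with probability at least $\alpha/12$.

On the other hand, $P$ is independent of $v$ and has rank at most $m$. For an orthonormal basis $(B_i)$ of its range,

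$$\mathbb E_v\|P(vv^T)\|_F^2=\sum_i\frac{2+(\operatorname{tr}B_i)^2}{(n+1)(n+3)}\le\frac{2m+n+1}{(n+1)(n+3)}.$$

Markov's inequality finishes the proof. ∎

*1) Pilot estimates:* Suppose we have $2n$ samples, with $n\ge2\log_2p+10$. From the first $n$, we construct a positive definite matrix $\Theta_0(G')$ for each graph $G'$ of degree at most $d$. We require that, with probability at least $0.95$, the true model $\Theta$ and its graph $G$ satisfy

$$b^{-1}\Theta_0(G)\preceq\Theta\preceq b\,\Theta_0(G).\tag{9}$$

There are two constructions.

*(i) Finite $\kappa$.* Here $\kappa^{-1}\operatorname{diag}\Sigma\preceq\Sigma\preceq p\operatorname{diag}\Sigma$. With probability at least $1-2p^{-1/2}$, all ratios $(X_i^{(1)})^2/\Sigma_{ii}$ lie in $[p^{-3},p^3]$. So the diagonal matrix with entries $(X_i^{(1)})^{-2}$ satisfies (9) with $b=\kappa p^4$.

*(ii) Any $\kappa$, with $n\ge C\sqrt{pd}$.* Let $\Theta_0(G')$ be the maximum likelihood estimate in $L_{G'}$, or the identity if that estimate does not exist. For the analysis, whiten the data by $\Theta^{1/2}$. Let $\widehat\Sigma$ be the whitened sample covariance, and put $V=\Sigma^{1/2}L_G\Sigma^{1/2}$. This space contains $I$ and has dimension at most $pd$.

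By Lemma 2 and Markov's inequality, with probability at least $0.95$ we have $\operatorname{tr}\widehat\Sigma\le40p$, and $\operatorname{tr}(K\widehat\Sigma)\ge\operatorname{tr}K/(2n)$ for all $K\succeq0$ in $V$. Then $\operatorname{tr}(K\widehat\Sigma)-\log\det K$ has a unique positive definite minimizer $K_0$ in $V$. Differentiating in the directions $K_0$ and $I$ gives

$$\operatorname{tr}(K_0\widehat\Sigma)=p,\qquad\operatorname{tr}K_0^{-1}=\operatorname{tr}\widehat\Sigma .$$

The eigenvalues of $K_0$ therefore lie in $[1/(40p),2np]$, and (9) holds with $b=40np$.

In both cases we round the pilots to rational matrices, at the cost of doubling $b$. This makes all later choices measurable.

*2) The finite list:* Put $\gamma=1/(100np)$. For each $G'$, consider the matrices in $L_{G'}$ between $b^{-1}\Theta_0(G')$ and $b\,\Theta_0(G')$. They lie in a ball of radius $b$ for the norm $A\mapsto\|\Theta_0^{-1/2}A\Theta_0^{-1/2}\|_{\rm op}$. By volume comparison, they contain a $(\gamma/b)$-net of size at most $(3b^2/\gamma)^{pd}$. There are at most $p^{pd}$ graphs, so the union of the nets has size $M$ with

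$$\log M\le Cpd\log(npb).$$

Apply the decoder of Corollary 1(a) for this list to the second batch. Under (9), the list contains some $\Theta'$ with $(1-\gamma)\Theta\preceq\Theta'\preceq(1+\gamma)\Theta$. For data drawn from $\Theta'$, we would have $D(\Theta'\|\widehat\Theta)\le20\log M/n$ with probability at least $0.9$. By Lemma 1(c), under the true model,

$$D(\Theta\|\widehat\Theta)\le\frac{Cpd\log(npb)}{n}$$

with probability at least $1-0.05-0.1-0.01>3/4$.

Since $\epsilon\ge1/p$, construction (i) gives $n^*\le Cd\log(p\kappa)/\epsilon$, and construction (ii) gives $n^*\le C(d\log p/\epsilon+\sqrt{pd})$. The smaller of these is the upper bound in (4). ∎

### D. Necessary conditions in Theorem 2

*1) Restricted ensemble A:* This ensemble gives the term $d\log p/\epsilon$. Put $q=\lfloor p/(2d)\rfloor$. Form $d$ left groups and $d$ right groups of $q$ vertices each, and leave the other vertices isolated. Join each left group to each right group by an independent uniform perfect matching. The resulting bipartite graph $G$ has maximum degree $d$ and $N=d^2q\in[pd/4,pd/2]$ edges.

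Every bipartite graph of maximum degree $d\ge2$ has a $\pm1$ signing of its adjacency matrix with operator norm at most $2\sqrt{d-1}$ [19]. Fix such a signing $W_G$ for each $G$, and set

$$\Theta(G)=I+aW_G,\qquad a=\sqrt{C_1\epsilon/d},\qquad\epsilon_0=1/(16C_1),$$

where $C_1\ge1$ is a large constant. All eigenvalues lie in $[1/2,3/2]$ and the edge strength is $a\ge\lambda$, so these models belong to the class.

On this eigenvalue range, (5) gives $\beta(\Theta,\Theta')\ge c\|\Theta-\Theta'\|_F^2$. Suppose one estimate has loss at most $\epsilon p$ for two models. By Lemma 1(b), their graphs differ in at most $C\epsilon p/a^2$ edges. This is at most $N/2$ when $C_1$ is large.

A uniform matching contains $j$ prescribed edges with probability at most $(q-j)!/q!\le(e/q)^j$. So the models for which a given estimate succeeds have prior mass at most

$$\omega=2^N(e/q)^{N/2}\le\exp(-c\,pd\log p).$$

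Fano's inequality, in its form for approximate recovery [20], bounds the average success probability by $(I(\theta;X_1^n)+\log2)/\log(1/\omega)$. Comparing each model with $N(0,I)$ gives

$$I(\theta;X_1^n)\le n\max_G\|\Theta(G)-I\|_F^2\le C_1n\epsilon p .$$

Therefore $n^*\ge c\,d\log p/\epsilon$. This proves the lower bound in (4) when $\kappa\le p^{60}$.

*2) Replication:* The remaining ensembles are built from dense models. We reduce their degree by making nearly identical copies of variables. This is a quantitative form of the edge-contraction argument used for matrix completion in [21].

Fix $t\ge1$ and put $\rho=t^2p^{19}$. Start with *core* variables $u$, and a collection of subsets of them, called *blocks*, each of size at most $d-2$. Consider a quadratic form

$$Q(u)=Q_0(u)+\sum_{i<j}h_{ij}u_iu_j$$

such that $h_{ij}=0$ unless $i$ and $j$ share a block, and

$$|h_{ij}|\le2pt,\qquad p^{-4}\|u\|^2\le Q(u)\le5\rho\|u\|^2.\tag{10}$$

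For each block $S$, add a copy $u_{i,S}$ of each $i\in S$ and one check variable $u_S$. Arrange $u_i$ and its copies in a chain that starts at $u_i$. Let the vector $e$ list all consecutive differences along the chains, together with all sums $u_S+\sum_{i\in S}u_{i,S}$. We will use at most $p$ variables in total, and pad the core with independent standard Gaussians to reach exactly $p$.

The map from the full vector to $(u,e)$ is invertible. Both it and its inverse have entries in $\{0,\pm1\}$. Define the *ideal* and *actual* models by

$$\widetilde\Theta=\rho\|e\|^2+Q(u),\qquad\Theta=\rho\|e\|^2+Q_0(u)+\sum_{i<j}h_{ij}\,u_{i,S(i,j)}\,u_{j,S(i,j)},$$

where $S(i,j)$ is a fixed block containing $i$ and $j$. In the ideal model, $e$ is independent of $u$ and carries no information about $Q$.

**Lemma 3.** *Under (10), $(1-p^{-3})\widetilde\Theta\preceq\Theta\preceq(1+p^{-3})\widetilde\Theta$ and $\kappa(\Theta)\le t^2p^{28}$.*

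*Proof.* Each copy is within $\sqrt p\,\|e\|$ of its original. So the two forms differ by at most

$$p^3t\big(2\sqrt p\,\|e\|\|u\|+p\|e\|^2\big).$$

By (10), the value of $\widetilde\Theta$ is at least $2p^{-2}\sqrt\rho\,\|e\|\|u\|$, and it is also at least $\rho\|e\|^2$. The relative error is thus at most $p^{-4}+p^{-15}$.

The change of variables and its inverse have norm at most $p$. So the eigenvalues of $\widetilde\Theta$ lie in $[p^{-6},5\rho p^2]$, which gives the second claim. ∎

For $n\le p$, Lemma 1(c) shows that the actual and ideal samples are within $p^{-2}$ in total variation.

The graph of $\|e\|^2$ consists of the chains and one clique for each block. Its maximum degree is at most $d$, and core variables have degree at most one in it. Its matrix has entries $\pm1$ on edges and diagonal entries at most $3$. The terms $h_{ij}$ lie on existing edges and have size $o(\rho)$. Below, we write $k=\lfloor(d-2)/2\rfloor\ge d/5$.

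*3) Restricted ensemble B:* Suppose that $\kappa\ge p^{60}$ and $n\le c\sqrt{pd}$. Take $t=\kappa^{1/4}$. The case $\kappa=\infty$ follows by letting a finite $\kappa$ grow.

Let $s$ be the least positive multiple of $k$ with $s\ge2n$. One component has core variables $y,z\in\mathbb R^s$ and form

$$Q_Z(y,z)=t\|y-Zz\|^2+\|z\|^2,$$

where $Z$ is a Haar-distributed orthogonal matrix. Split each of $y$ and $z$ into groups of size $k$. The blocks are the unions of one $y$-group and one $z$-group, and $Q_0$ is the diagonal part.

After replication, a component has at most $5s^2/k$ vertices. Take $g=\lfloor pk/(5s^2)\rfloor$ components with independent matrices $Z$. Since $s\le3\max\{n,d\}$, we have $g\ge1$. Condition (10) holds, and the actual models belong to $\mathcal G_{p,d}(1/4,\kappa)$, which is contained in the class of Theorem 2.

Draw the data from the ideal model, in which $z\sim N(0,I)$ and $y=Zz+t^{-1/2}\xi$ with independent standard noise $\xi$. In each component, let $P$ project onto the span of the $n$ observed vectors $z$, and put $Z'=Z(2P-I)$. Given those vectors, $Z'$ is Haar distributed and agrees with $Z$ on them. So replacing every $Z$ by $Z'$ preserves the joint law of the parameters and the data.

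The average of $Q_Z$ and $Q_{Z'}$ is

$$t\|y-ZPz\|^2+t\|(I-P)z\|^2+\|z\|^2 .$$

By (5),

$$\beta(\widetilde\Theta_Z,\widetilde\Theta_{Z'})=\frac{g(s-n)}2\log(1+t)\ge\frac{c\,pd\log\kappa}{\max\{n,d\}}.\tag{11}$$

If $n\le c'd\log\kappa/\epsilon$ for a small constant $c'$, then (11) exceeds $3\epsilon p$.

By Lemma 1(c), loss at most $\epsilon p$ for an actual model implies loss at most $3\epsilon p$ for its ideal version. By Lemma 1(b), no estimate achieves this for both $Z$ and $Z'$. The two success events are therefore disjoint, and they have equal probability. With actual data, the average success probability is at most $1/2+p^{-2}<3/4$.

Hence $n^*\ge c\min\{d\log\kappa/\epsilon,\sqrt{pd}\}$. Together with ensemble A, this proves Theorem 2. ∎

### E. Analysis of estimates supported on the true graph

*1) Restricted ensemble C:* The model is a random walk whose drift is an unknown linear function of other variables. Put

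$$t=p^{16},\qquad L=\lfloor p/2\rfloor-1,\qquad g=\big\lfloor\sqrt{p/(14k)}\big\rfloor,\qquad s=gk\asymp\sqrt{pd}.$$

For $1\le i\le L$, define weights

$$c_i=\max\{t,\ \rho2^{-(i-1)},\ \rho2^{-(L-i)}\}.$$

The first and last weights equal $\rho$, consecutive weights differ by a factor of at most two, and all but $O(\log p)$ of them equal $t$.

The core variables are $x_0,\dots,x_L$ and $z\in\mathbb R^s$. For a unit vector $w\in\mathbb R^s$, let

$$Q_w(x,z)=x_0^2+\|z\|^2+\sum_{i=1}^Lc_i\Big(x_i-x_{i-1}-\frac t{c_i}w^Tz\Big)^2 .$$

The cross terms telescope, so the sum equals

$$\sum_ic_i(x_i-x_{i-1})^2-2t(x_L-x_0)\,w^Tz+t^2\Big(\sum_ic_i^{-1}\Big)(w^Tz)^2 .$$

Thus only the endpoints of the path interact with $z$.

Let $Q_0$ consist of the path form and all remaining diagonal terms. Split $z$ into $g$ groups of size $k$. The blocks are the unions of two groups, each group together with $x_0$, and each group together with $x_L$. No block contains both endpoints. The number of variables is at most $L+1+7kg^2\le p$.

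If $Q_w\le1$, then $\|z\|\le1$ and $|x_i|\le1+2L\le p$. This gives the lower bound on $Q_w$ in (10). The other two bounds follow from the expansion above. By Lemma 3, the actual models $\Theta_w$ satisfy $\kappa(\Theta_w)\le p^{60}$.

These models share one graph $G$, formed by the path, the chains and the block cliques. It has maximum degree at most $d$. For each edge, the diagonal entries at its ends are at most $3+o(1)$ times its absolute weight. So $\Theta_w\in\mathcal G_{p,d}(1/4,p^{60})$.

Call $\widehat\Theta$ *good for $w$* if $\widehat\Theta\in L_G$ and $D(\Theta_w\|\widehat\Theta)\le p\log p$.

**Lemma 4.** *If $\|w-w'\|\ge1$, no positive definite matrix is good for both $w$ and $w'$.*

*Proof.* Suppose $\widehat\Theta$ is good for both. Extend a core vector $(x,z)$ to a full vector $v$ by setting $e$ and the padding variables to zero. Define the norm $\mathcal N(x,z)=(v^T\widehat\Theta v)^{1/2}$. By Lemmas 1(a) and 3,

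$$\widehat\Theta\preceq\operatorname{tr}(\widehat\Theta\Theta_w^{-1})\,\Theta_w\preceq p^2\widetilde\Theta_w,$$

and likewise for $w'$. Hence $\mathcal N^2\le p^2\min\{Q_w,Q_{w'}\}$.

Let $f_i=\sum_{j=1}^it/c_j$, an increasing sequence in $[0,L]$ with $f_0=0$. We have

$$Q_w(\mathbf 1,0)=1,\qquad Q_w\big((w^Tz)f,z\big)=Q_{w'}\big((w'^Tz)f,z\big)=\|z\|^2 .$$

Take $z=(w-w')/\|w-w'\|^2$, which has norm at most one. Subtracting the last two core vectors gives $\mathcal N(f,0)\le2p$. So for every $j$,

$$\mathcal N(f-f_j\mathbf 1,0)\le2p+Lp\le p^2 .$$

The extension of $(f-f_j\mathbf 1,0)$ is supported on two sets. The first consists of the $x_i$ with $i<j$, the copies of $x_0$, and the check variables of blocks containing $x_0$. The second is the corresponding set for $i>j$ and $x_L$. For $0<j<L$, no edge of $G$ joins these sets. Since $\widehat\Theta\in L_G$, changing all signs on the first set leaves the norm unchanged. Therefore

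$$\mathcal N(|f-f_j\mathbf 1|,0)\le p^2,\tag{12}$$

with absolute values taken entrywise. For $j=0$ and $j=L$, (12) is immediate.

Whenever $c_j=c_{j+1}=t$, we have $f_{j\pm1}=f_j\pm1$, and the vector

$$\tfrac12|f-f_{j-1}\mathbf 1|-|f-f_j\mathbf 1|+\tfrac12|f-f_{j+1}\mathbf 1|$$

is the indicator of $x_j$. By (12), the diagonal entry of $\widehat\Theta$ at $x_j$ is at most $4p^4$.

Choose a set $J$ of at least $p/5$ pairwise nonadjacent vertices of this kind. On $\mathbb R^J$, the form $\Theta_w$ equals $2tI$, while $\widehat\Theta\preceq4p^5I$. By the Courant–Fischer theorem, at least $p/5$ eigenvalues of $\Theta_w^{-1}\widehat\Theta$ are at most $2p^{-11}$. Then (1) gives

$$D(\Theta_w\|\widehat\Theta)\ge\frac p{10}\,(11\log p-2)>p\log p,$$

a contradiction. ∎

*2) Proof of Theorem 3:* Let $n\le s/8$. Draw $w$ uniformly from the unit sphere, and draw the data from $\widetilde\Theta_w$. The observed vectors $z$ are standard Gaussian and independent of $w$. If $P$ projects onto their span, the rest of the data depends on $w$ only through $Pw$.

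Let $w'$ be a conditionally independent copy of $w$, given the data and $Pw$. Then $(I-P)w$ and $(I-P)w'$ have the same length, and have independent uniform directions in a space of dimension $s-n$. If $\zeta$ is the cosine of the angle between them,

$$\|w-w'\|^2=2\big(1-\|Pw\|^2\big)(1-\zeta).$$

The variable $\|Pw\|^2$ has mean $n/s\le1/8$ and variance $O(1/s)$, and $\mathbb E\zeta^2=1/(s-n)$. So with probability $1-O(1/s)$ we have $\|Pw\|^2\le1/4$ and $\zeta\le1/3$, which imply $\|w-w'\|\ge1$.

By conditional independence, Jensen's inequality and Lemma 4,

$$\mathbb P[\widehat\Theta\text{ is good for }w]^2\le\mathbb P[\widehat\Theta\text{ is good for }w\text{ and }w']\le C/s .$$

Passing to the actual data adds at most $p^{-2}$ to the success probability. Its average over $w$ is therefore at most $C(pd)^{-1/4}$, and some $w$ satisfies this bound. ∎

## V. Discussion

The entropy-based bound of [1] was introduced to prove necessary conditions. Theorem 1 reverses it, so that the same log-determinant quantity also produces decoders. For sparse Markov random fields in the range of Theorem 2, this determines the sample complexity of KL estimation up to constants. Theorem 3 shows that attaining it can require an estimate with false edges.

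Several questions remain open. Our decoders average over exponentially many models, and we do not know whether an efficient method can have logarithmic dependence on $\kappa$. Their output may be dense, and it is natural to ask whether a graph of degree $O(d)$ would always suffice. For edge strengths well above $\sqrt{\epsilon/d}$, we have not determined whether the term $d\log p/\epsilon$ in (4) is necessary. Finally, we do not know whether the requirement $n\gtrsim\log p$ in Corollary 1(a) can be replaced by a constant.
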